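# Distributed Parameter Estimation with Correlated Gaussian Noises in Both Outputs and Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a sensor network that estimates a $d$-dimensional parameter when both outputs and regressors are measured in Gaussian noise. The true regressors are deterministic and bounded. The noises of each sensor have an unknown constant covariance and may be correlated with each other and over time. Their memory is bounded by a known profile $\nu$, where $\nu\equiv1$ covers every bounded spectral density. We give a combine-then-adapt estimator with $d$-dimensional messages for uniformly jointly strongly connected digraphs with row-stochastic weights. Suppose that the smallest eigenvalue of the network's accumulated regressor Gram matrix is eventually at least a given nondecreasing sequence $\lambda_*(k)$. If $\sum_k\lambda_*(k)^2/(k^2\nu(k))=\infty$, the estimator can be tuned to converge in mean square and almost surely. Otherwise, not even a centralized estimator is consistent for all such regressors and noises. With a second tuning and positive average excitation, the mean-square error is $O(1/\sum_{t\le k}\nu(t)^{-1})$. This order is minimax optimal, and for large $k$ the optimal constant grows as $R^{(1+o(1))R^2}$ in the peak-to-RMS ratio $R$ of the regressors.

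## 1 Introduction

In distributed parameter estimation, each sensor sees a stream of linear equations in a common unknown vector. Its own equations may not determine that vector, so it exchanges estimates with its neighbors. The basic question is which conditions on the noises, the regressors and the network allow every sensor to learn the true parameter.

Yan and Ishii (2023) studied this question for a diffusion estimator built on dynamic regressor extension and mixing (DREM). Their Theorem 1 gives mean-square convergence under white Gaussian output noise, bounded regressors, doubly stochastic weights and a cooperative persistent excitation (PE) condition. That condition requires some single sensor to have $d$ consecutive linearly independent regressors in every window. Their Remark 2 asserts that the theorem also covers noisy regressors. However, the equation error is then correlated with the measured regressor, and Section 5 shows that the estimator is biased.

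With exact regressors, much less excitation suffices. Let $\lambda(k)$ be the smallest eigenvalue of the network's Gram matrix up to time $k$. For bounded regressors, distributed least squares converges when $\ln k=o(\lambda(k))$, even under feedback (Xie et al., 2021). Gan et al. (2026) extend this approach to weight-balanced time-varying digraphs. In both works the sensors exchange matrices.

Noisy regressors are usually handled with side information. Bias-compensated diffusion needs the noise covariance or an estimate of it (Bertrand et al., 2011). Recent DREM designs need regressor entries that are independent of the perturbation (Glushchenko and Lastochkin, 2026). Centralized total least squares, with independent errors whose covariance is known up to a factor, is weakly consistent when $\lambda(k)/\sqrt k\to\infty$ (see Shklyar, 2018).

Without such information, one can use non-Gaussianity of the true regressors. This idea goes back to Geary (1942) and Reiersøl (1950), and has been developed for stationary and i.i.d. regressors (Tugnait, 1992; Ben-Moshe, 2021). Kotekal (2024) used boundedness as the source of non-Gaussianity when estimating a noise variance. We apply the same principle to arbitrary bounded regressor sequences. The contributions are as follows.

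(1) We prove mean-square and almost sure convergence with noisy regressors, correlated noises of unknown constant covariance, row-stochastic weights and vanishing excitation (Theorem 1). No sensor needs regressors of full rank. For deterministic regressors, the hypotheses of Yan and Ishii are a special case. The adaptation step is different from theirs, but the message size is the same.

(2) We determine exactly which nondecreasing lower bounds on $\lambda(k)$ permit consistent estimation in this class (Theorem 2). For noises with bounded spectral density, the threshold is the same as for a fusion center facing white noise of known covariance.

(3) We prove a finite-time error bound and a matching minimax lower bound (Theorems 1 and 3). They agree in the order of convergence and in the leading term of the logarithm of the constant.

| Work | Noises | Excitation | Weights | Conclusion |
|---|---|---|---|---|
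| Yan and Ishii (2023) | Output only, white | PE of local determinants | Doubly stochastic | Mean square |
| Xie et al. (2021) | Output only, martingale difference | $\ln k=o(\lambda(k))$ | Fixed, undirected | Almost sure |
| Total least squares | Both, independent, known covariance shape | $\sqrt k=o(\lambda(k))$ | Centralized | In probability |
| This paper, $\nu\equiv1$ | Both, colored Gaussian, unknown covariance | $\lambda\ge\lambda_*$, $\sum\lambda_*(k)^2/k^2=\infty$ | Row stochastic | Mean square and almost sure |

*Table 1. Convergence guarantees for bounded regressors.*

Section 2 states the problem and Section 3 gives the algorithm. Section 4 contains the analysis, Section 5 gives examples, and Section 6 concludes. The lower bounds are proved in the Appendix.

*Notations:* A prime denotes transposition and $\operatorname{col}$ stacks vectors. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_q$ for the $L^q$ norm. For a multi-index $m$, the symbols $|m|$, $m!$ and $u^m$ have their usual meanings.

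With $\xi$ standard normal, let $H_r(z;s)=\mathbb E(z+\mathrm i\sqrt s\,\xi)^r$ be the Hermite polynomial of variance $s$, and let $H_{-1}=0$. The polynomials $\tilde H_r=H_r(\cdot\,;1)/\sqrt{r!}$ are orthonormal under the law of $\xi$. We use the standard relations
$$
\begin{gathered}
\partial_zH_r=rH_{r-1},\qquad zH_r=H_{r+1}+srH_{r-1},\\
\mathbb EH_r(z+\sqrt s\,\xi;s+\tau)=H_r(z;\tau),\qquad |H_r(z;s)|\le(|z|+\sqrt{sr})^r .
\end{gathered}\tag{1}
$$

## 2 Problem Formulation

### 2.1 Preliminaries on graph theory

At time $k$, the sensors $1,\dots,n$ communicate over a digraph $\mathcal G(k)$ with a deterministic nonnegative weight matrix $A(k)=[a_{il}(k)]$. Sensor $i$ hears sensor $l$ exactly when $a_{il}(k)>0$.

Every sequence of row-stochastic matrices has an *absolute probability sequence* (Blackwell, 1945). This is a sequence of probability vectors with
$$\pi(k+1)'A(k)=\pi(k)' .\tag{2}$$
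These vectors appear only in the analysis.

### 2.2 Distributed parameter estimation problem

At each time $k\ge1$, sensor $i$ measures
$$y_i(k)=\theta'x_i(k)+w_i(k),\qquad \phi_i(k)=x_i(k)+v_i(k).\tag{3}$$
The parameter $\theta\in\mathbb R^d$ and the true regressor $x_i(k)\in\mathbb R^d$ are unknown. We write $e_i(k)=\operatorname{col}(v_i(k),w_i(k))$.

For each $i$, the sequence $\{e_i(k)\}$ is a zero-mean Gaussian process. Its covariance $\Sigma_i=\mathbb Ee_i(k)e_i(k)'$ does not depend on $k$, is unknown, and may be singular. The upper left $d\times d$ block of $\Sigma_i$ is denoted by $\Sigma_i^v$. Dependence between sensors is arbitrary.

A *memory profile* is a nondecreasing sequence $\nu$ with $\nu(1)=1$ and $\nu(t)/t$ nonincreasing. The noises have profile $\nu$ if, for some $S<\infty$, all $i$ and all finitely supported sequences $\{c_t\}$,
$$\mathbb E\Big(\sum_tc_t'e_i(t)\Big)^2\le S\sum_t\nu(t)\|c_t\|^2 .\tag{4}$$
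In particular, $\Sigma_i\preceq SI$.

**Remark 1.** Every stationary noise with bounded spectral density has profile $\nu\equiv1$. This covers stable dynamical systems whose regressors contain delayed noisy inputs and outputs. There $e_i$ is colored even if the measurement noises are white.

Long memory is also allowed. If $\|\mathbb Ee_i(s)e_i(t)'\|=O((1+|s-t|)^{-\eta})$ with $0<\eta<1$, then (4) holds with $\nu(t)=t^{1-\eta}$. To see this, fix $p\in(1-\eta,1)$ and use
$$2\|c_s\|\|c_t\|\le(t/s)^p\|c_t\|^2+(s/t)^p\|c_s\|^2,\qquad \sum_s\frac{(t/s)^p}{(1+|s-t|)^{\eta}}=O(t^{1-\eta}).$$

## 3 Estimation Algorithm Design

### 3.1 Regressor extension by polynomials

We extend each measurement to a family of unbiased linear equations. For $m\in\{0,1,\dots\}^d$, put
$$f_m(u)=b_{|m|}\frac{u^m}{\sqrt{m!}},\qquad b_r=(\ln(r+3))^{-r}.$$
The sequence $b_r$ decreases from $b_0=1$, and $\sum_rC^rb_r<\infty$ for every $C>0$.

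Let $\Psi_i(t)$ be the matrix with $2d+1$ columns whose row $m$ is
$$\big[\;y_i(t)f_m(\phi_i(t)),\ \ -f_m(\phi_i(t))\phi_i(t)',\ \ -\nabla f_m(\phi_i(t))'\;\big].$$

**Lemma 1.** *Let $x_i(t)$ be deterministic. Define $\gamma_i=\mathbb E[v_i(t)(w_i(t)-\theta'v_i(t))]$ and $u_i^*=\operatorname{col}(1,\theta,\gamma_i)$. Then $\mathbb E\Psi_i(t)u_i^*=0$ for all $t$.*

*Proof.* Drop the indices. The residual $y-\theta'\phi=w-\theta'v$ has zero mean and is jointly Gaussian with $v$. Gaussian integration by parts (Stein, 1981) gives $\mathbb E[(w-\theta'v)f_m(x+v)]=\gamma'\mathbb E\nabla f_m(x+v)$. ∎

Thus the unknown covariance enters through one constant vector $\gamma_i$, which the sensor can eliminate locally.

### 3.2 The proposed algorithm

Choose positive nonincreasing data weights $\alpha(t)$. Let $\Pi(t)$ set to zero all rows with $2^{|m|}>t$. For $j\ge1$, define
$$G_{i,j}=\sum_{t<2^j}\alpha(t)\Pi(t)\Psi_i(t),\qquad Q_j=\sum_{t<2^j}\alpha(t)^2\nu(t).$$
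These determine a norm on $\mathbb R^{2d+1}$ and a convex local loss:
$$J_{i,j}(u)^2=\|u\|^2+\frac1{Q_j}\max_{1\le l\le j}\|G_{i,l}u\|^2,\qquad L_{i,j}(\vartheta)=\min_{\gamma\in\mathbb R^d}J_{i,j}(\operatorname{col}(1,\vartheta,\gamma))^2 .\tag{5}$$

**Algorithm 1.** Start from any deterministic $\hat\theta_i(2)$. At time $k\in[2^j,2^{j+1})$, $j\ge1$, sensor $i$ performs two steps.

1. *(Combination)* $\ \bar\theta_i(k)=\sum_la_{il}(k)\hat\theta_l(k)$.
2. *(Adaptation)* $\ \hat\theta_i(k+1)=\arg\min_\vartheta\big\{\|\vartheta-\bar\theta_i(k)\|^2+2^{-j}L_{i,j}(\vartheta)\big\}$.

Averaging followed by a proximal step is a known scheme in distributed optimization (Margellos et al., 2018). The ingredient specific to our problem is the loss (5).

Only $\hat\theta_i(k)$ is transmitted. A sensor stores one running sum and the matrices $G_{i,l}'G_{i,l}$, which takes $O((\ln k)^d)$ numbers for fixed $d$. The adaptation step is a convex program in $2d$ variables, so it costs more than a DREM update.

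## 4 Performance Analysis

### 4.1 Cooperative excitation conditions

Put $P(t)=\sum_ix_i(t)x_i(t)'$ and define
$$\lambda(k)=\lambda_{\min}\Big(\sum_{t\le k}P(t)\Big),\qquad N(k)=\sum_{t\le k}\frac1{\nu(t)},\qquad \rho(k)=\lambda_{\min}\Big(\frac1{nN(k)}\sum_{t\le k}\frac{P(t)}{\nu(t)}\Big).$$
Here $N(k)$ is the effective sample size and $\rho(k)$ is the average excitation. We have $N(k)=k$ when $\nu\equiv1$. In general, $N(k)\ge\ln(k+1)$ and $N(k)/k$ is nonincreasing.

**Definition 1.** The regressors are *cooperatively $\alpha$-exciting* if
$$\sum_{t\ge1}\alpha(t)\,a'P(t)a=\infty\qquad\text{for every }a\ne0.\tag{6}$$

For comparison, let $\delta_i(t)=\det[x_i(t),\dots,x_i(t-d+1)]$. Yan and Ishii require constants $T$ and $\omega>0$ such that
$$\sum_{t=k}^{k+T-1}\sum_i\delta_i(t)^2\ge\omega\qquad\text{for all }k.\tag{7}$$

**Proposition 1.** *If $\|x_i(t)\|\le B$ and (7) holds, then $\liminf\lambda(k)/k>0$. Moreover, (6) holds for every nonincreasing $\alpha$ with $\sum\alpha(t)=\infty$.*

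*Proof.* Each window in (7) contains a pair $(i,t)$ with $\delta_i(t)^2\ge\omega/(nT)$. This square is the determinant of $\sum_{s=t-d+1}^tx_i(s)x_i(s)'$, whose eigenvalues are at most $dB^2$. Hence the sum of $P(t)$ over any $T_1=T+d-1$ consecutive times is at least $\omega_1I$, where $\omega_1=\omega/(nT(dB^2)^{d-1})$. This gives the first claim. The series in (6) is at least $\omega_1\|a\|^2\sum_{r\ge1}\alpha(rT_1)=\infty$. ∎

### 4.2 Assumptions

**Assumption 1.**

1. Each $A(k)$ is row stochastic. Its diagonal entries and its nonzero entries are at least some $\underline a>0$.
2. For some $h$, the union of any $h$ consecutive digraphs is strongly connected.
3. The true regressors are deterministic, and $\|x_i(k)\|\le B$ for some $B>0$.
4. The noises are as in Section 2.2, with memory profile $\nu$.

The algorithm uses $\nu$, but none of $B,S,\Sigma_i,n,h,\underline a$. It is unchanged when $\alpha$ is rescaled, so the proofs take $\alpha(1)=1$. Then $\alpha(t)\le1\le Q_j$.

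Below, $C\ge1$ denotes constants that may change from line to line. They depend only on $n,d,h,\underline a,B,S$, on bounds for $\|\theta\|$ and the initial estimates, and on the moment order $q$ when one appears.

Under Assumptions 1.1 and 1.2, every product of $nh$ consecutive weight matrices has all entries at least $\underline a^{nh}$. Indeed, the set of sensors reached from a given one grows at least once every $h$ steps until it contains all sensors. By (2),
$$\pi_i(k)\ge\underline a^{nh}\qquad\text{for all }i,k.\tag{8}$$

### 4.3 Derivation of the error bounds

Assumption 1 is in force in this subsection and the next. We use three known inequalities.

**Lemma 2.** *Let $q>2$, let $e$ be a zero-mean Gaussian vector with covariance $\Gamma$, and let $F$ be a polynomial of degree at most $r$. The constants $C_q$ depend only on $q$.*

*(a) (Hypercontractivity; Janson, 1997, Chapter 5.) $\|F(e)\|_q\le(q-1)^{r/2}\|F(e)\|_2$.*

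*(b) (Pisier, 1986.) $\|F(e)-\mathbb EF(e)\|_q^2\le C_q\|\nabla F(e)'\Gamma\nabla F(e)\|_{q/2}$.*

*(c) (Móricz, 1976.) Suppose that random variables $X_1,\dots,X_K$ and numbers $s_t\ge0$ satisfy $\|\sum_{t\in I}X_t\|_q^2\le\sum_{t\in I}s_t$ for every interval $I$. Then $\|\max_{l\le K}|\sum_{t\le l}X_t|\|_q^2\le C_q\sum_{t\le K}s_t$.*

The fluctuation of the local statistics is measured by
$$\zeta_j=Q_j^{-1/2}\max_i\max_{l\le j}\|G_{i,l}-\mathbb EG_{i,l}\|.$$

**Lemma 3.** *We have $\|\mathbb E\Psi_i(t)\|\le C$, and $\|\zeta_j\|_q\le C$ for every $q>2$. If $\sup_jQ_j<\infty$, then $\sup_j\zeta_j<\infty$ almost surely.*

*Proof.* Fix $i$ and put $z_t=\operatorname{col}(\phi_i(t),y_i(t))$. An entry of $\Psi_i(t)$ in a row with $|m|=r$ equals $F(z_t)$, where $F$ is a monomial of degree at most $r+1$. Since $m!\ge r!/d^r$, its coefficient has modulus at most $(r+1)b_rd^{r/2}/\sqrt{r!}$.

The Gaussian vector $z_t$ has bounded mean and covariance, so $\|(1+\|z_t\|)^{r+1}\|_q\le C^{r+1}\sqrt{r!}$. Therefore
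$$\|F(z_t)\|_q+\|\nabla F(z_t)\|_q\le C^{r+1}b_r .$$
There are at most $(2d+1)d^r$ such entries. Summing over $r$ proves the first claim.

For an interval $I$ of times, Lemma 2(b), condition (4) and Minkowski's inequality give
$$\Big\|\sum_{t\in I}\alpha(t)\big(F(z_t)-\mathbb EF(z_t)\big)\Big\|_q^2\le C^{2r+2}b_r^2\sum_{t\in I}\alpha(t)^2\nu(t).$$
Apply Lemma 2(c) on $[2^r,2^j)$. The maximum over $l\le j$ of the modulus of the corresponding entry of $G_{i,l}-\mathbb EG_{i,l}$ then has $L^q$ norm at most $C^{r+1}b_r\sqrt{Q_j}$. Summing over entries and sensors gives $\|\zeta_j\|_q\le C$.

Finally, $\zeta_j\sqrt{Q_j}$ is nondecreasing in $j$. The last claim follows by monotone convergence. ∎

Let $\bar J_{i,j}$ be the norm in (5) with $\mathbb EG_{i,l}$ in place of $G_{i,l}$. Define the deterministic quantities
$$p_{i,j}(a)=\min_c\bar J_{i,j}(\operatorname{col}(0,a,c)),\qquad \sigma_j=\min_{\|a\|=1}\max_ip_{i,j}(a).$$
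Each $p_{i,j}$ is a norm on $\mathbb R^d$. We have
$$\|a\|\le p_{i,j}(a)\le C2^{j/2}\|a\|,\qquad \sigma_{j+1}^2\ge\sigma_j^2/7.\tag{9}$$
The upper bound follows by taking $c=0$ and using $\sum_{t<2^j}\alpha(t)\le\sqrt{2^jQ_j}$. For the last inequality, the term of $Q_{j+1}$ at $t\ge2^j$ is at most three times the term at $\lfloor t/2\rfloor$, so $Q_{j+1}\le7Q_j$.

Put $Z_j=(1+\zeta_j)\max_i\|u_i^*\|\ge1$. Each of the norms $J_{i,j}$ and $\bar J_{i,j}$ is at most $1+\zeta_j$ times the other, and Lemma 1 gives $\bar J_{i,j}(u_i^*)=\|u_i^*\|$. For every $\vartheta$ and $\gamma$, the triangle inequality yields
$$p_{i,j}(\vartheta-\theta)\le(1+\zeta_j)J_{i,j}(\operatorname{col}(1,\vartheta,\gamma))+\|u_i^*\|.$$
Since $L_{i,j}\ge1$, we obtain on every sample path
$$L_{i,j}(\theta)\le Z_j^2,\qquad p_{i,j}(\vartheta-\theta)\le2Z_j\sqrt{L_{i,j}(\vartheta)}.\tag{10}$$

The next lemma bounds the error $\tilde\theta_i(k)=\hat\theta_i(k)-\theta$ in terms of $\sigma_j$. Its Lyapunov function is weighted by the absolute probabilities, as in Touri and Nedić (2014).

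**Lemma 4.** *There are random variables $Y_j$ with $\|Y_j\|_q\le C$ for every $q\ge1$ such that*
$$\|\tilde\theta_i(k)\|^2\le Y_j/\sigma_j^2\qquad\text{for all }i,\ j\ge1,\ k\in[2^{j+1},2^{j+2}).$$
*If $\sup_jQ_j<\infty$, then $\sup_jY_j<\infty$ almost surely.*

*Proof.* Let $V(k)=\sum_i\pi_i(k)\|\tilde\theta_i(k)\|^2$ and take $k\in[2^j,2^{j+1})$. Strong convexity of the adaptation objective gives
$$\|\tilde\theta_i(k+1)\|^2+\|\hat\theta_i(k+1)-\bar\theta_i(k)\|^2+2^{-j}L_{i,j}(\hat\theta_i(k+1))\le\|\bar\theta_i(k)-\theta\|^2+2^{-j}L_{i,j}(\theta).$$
The combination step satisfies
$$\|\bar\theta_i(k)-\theta\|^2=\sum_la_{il}(k)\big(\|\tilde\theta_l(k)\|^2-\|\hat\theta_l(k)-\bar\theta_i(k)\|^2\big).$$
Multiply by $\pi_i(k+1)$ and sum over $i$. By (2) and (10),
$$V(k+1)+\sum_i\pi_i(k+1)\big[D_i(k)+2^{-j}L_{i,j}(\hat\theta_i(k+1))\big]\le V(k)+2^{-j}Z_j^2,\tag{11}$$
where
$$D_i(k)=\|\hat\theta_i(k+1)-\bar\theta_i(k)\|^2+\sum_la_{il}(k)\|\hat\theta_l(k)-\bar\theta_i(k)\|^2 .$$

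*Step 1: boundedness.* We have $L_{i,j}(\vartheta)\ge\|\vartheta\|^2\ge\frac12\|\vartheta-\theta\|^2-Z_j^2$. So (11) implies
$$(1+2^{-j-1})V(k+1)\le V(k)+2^{-j-1}\cdot4Z_j^2 .$$
Thus $V(k+1)$ is at most a convex combination of $V(k)$ and $4Z_j^2$ with deterministic weights. By Lemma 3, $\|V(k)\|_q\le C$ for all $k$. Also $\sup_kV(k)\le\max\{V(2),4\sup_jZ_j^2\}$.

*Step 2: contraction.* Suppose that $2^j\le k$ and $k+h\le2^{j+1}$, and put
$$W=\sum_{t=k}^{k+h-1}\sum_iD_i(t)+2^{-j}\sum_iL_{i,j}(\hat\theta_i(k+h)).$$
Summing (11) and using (8) gives $V(k+h)+\underline a^{nh}W\le V(k)+h2^{-j}Z_j^2$.

For $k\le t<k+h$, link the point $\bar\theta_i(t)$ to $\hat\theta_i(t+1)$ and to every $\hat\theta_l(t)$ with $a_{il}(t)>0$. Each link has length at most $\sqrt{W/\underline a}$. By Assumptions 1.1 and 1.2, the links connect all $n(2h+1)$ points. Hence any two estimates at time $k+h$ differ by at most $C\sqrt W$.

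Given $l$, choose $i$ to maximize $p_{i,j}(\tilde\theta_l(k+h))$. By (9) and (10),
$$\sigma_j\|\tilde\theta_l(k+h)\|\le p_{i,j}(\tilde\theta_i(k+h))+C2^{j/2}\sqrt W\le CZ_j2^{j/2}\sqrt W .$$
It follows that
$$(1+\kappa_j)V(k+h)\le V(k)+h2^{-j}Z_j^2,\qquad \kappa_j=\frac{\sigma_j^2}{C2^jZ_j^2}.$$
By (9), we may choose $C$ so that $\kappa_j\le1$.

*Step 3: iteration.* Iterate the last inequality, and use (11) for the fewer than $h$ remaining steps. For $2^j\le k\le2^{j+1}$, this gives
$$V(k)\le\frac{V(2^j)}{1+\lfloor(k-2^j)/h\rfloor\kappa_j}+\frac{CZ_j^4}{\sigma_j^2}.\tag{12}$$
At $k=2^{j+1}$ the denominator is at least $2^j\kappa_j/h$. Therefore $V(2^{j+1})\le C(Z_j^2V(2^j)+Z_j^4)/\sigma_j^2$.

Now apply (12) with $j+1$ in place of $j$, and use (8) and (9). The claimed bound holds with $Y_j=C(Z_j^2V(2^j)+Z_j^4+Z_{j+1}^4)$. The properties of $Y_j$ follow from Lemma 3, Step 1 and Hölder's inequality. ∎

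### 4.4 Convergence analysis

It remains to show that $\sigma_j$ grows. If $p_{i,j}(a)$ is small, the numbers $a'x_i(t)$ nearly satisfy the moment recursion of a Gaussian law. A bounded sequence can do so only if it is small on average.

**Lemma 5.** *Let $\|a\|=1$ and $c\in\mathbb R^d$. Put $X_t=a'x_i(t)$ and $\beta=-a'\Sigma_i^va-a'c$. For all $r\ge0$, $\tau\in[0,B^2]$ and $l\le j$,*
$$\Big|\sum_{t<2^l}\alpha(t)\big[H_{r+1}(X_t;\tau)+(\tau-\beta)rH_{r-1}(X_t;\tau)\big]\Big|\le\frac{C^{r+1}\sqrt{r!\,Q_j}}{b_r}\,\bar J_{i,j}(\operatorname{col}(0,a,c)).\tag{13}$$

*Proof.* Put $s=a'\Sigma_i^va+\tau\le S+B^2$, and expand
$$g(u)=H_r(a'u;s)=\sum_{|m|\le r}g_mf_m(u).$$
In the basis $u^m/\sqrt{m!}$, the coefficients of $(a'u)^p$ have squared norm $p!$, by the multinomial theorem. Also
$$H_r(z;s)=\sum_{p\le r/2}\frac{r!}{p!(r-2p)!}\Big(-\frac s2\Big)^pz^{r-2p}.$$
So the vector $\mathbf g=(g_m)$ satisfies
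$$\|\mathbf g\|^2\le\frac{r!}{b_r^2}\sum_{p\le r/2}\binom r{2p}\binom{2p}p\Big(\frac s2\Big)^{2p}\le\frac{r!\,(1+s)^r}{b_r^2}.$$

Let $u=\operatorname{col}(0,a,c)$ and $\phi=\phi_i(t)$. By (1),
$$-\mathbf g'\Psi_i(t)u=(a'\phi)g(\phi)+c'\nabla g(\phi)=H_{r+1}(a'\phi;s)+(\tau-\beta)rH_{r-1}(a'\phi;s).$$
Again by (1), the expectation of this expression is the bracket in (13).

The mask $\Pi(t)$ affects rows with $|m|\le r$ only when $t<2^r$. By Lemma 3, the left side of (13) is therefore at most $\|\mathbf g\|(\|\mathbb EG_{i,l}u\|+C2^r\|u\|)$. Since $Q_j\ge1$, the claim follows. ∎

**Lemma 6.** *If $\sum_t\alpha(t)^2\nu(t)<\infty$ and (6) holds, then $\sigma_j\to\infty$.*

*Proof.* Suppose not. Along a subsequence there are unit vectors $a_j$ and vectors $c_{i,j}$ such that $\bar J_{i,j}(\operatorname{col}(0,a_j,c_{i,j}))$ is bounded for every $i$. The $c_{i,j}$ are then bounded, so we may assume that $a_j\to a$ and $c_{i,j}\to c_i$.

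By (6), there is a sensor $i$ with $\sum_t\alpha(t)X_t^2=\infty$, where $X_t=a'x_i(t)$. Write $M_r(l)=\sum_{t<2^l}\alpha(t)X_t^r$. Take $\tau=0$ in (13) and pass to the limit with $r$ and $l$ fixed. Since $Q_j$ is bounded, there is one number $\beta$ such that
$$\sup_l|M_{r+1}(l)-\beta rM_{r-1}(l)|<\infty\qquad\text{for every }r\ge1.$$

As $M_2(l)\to\infty$, the case $r=1$ forces $\beta>0$ and $M_0(l)\to\infty$. Induction gives $M_{2r}(l)/M_0(l)\to\beta^r(2r-1)!!$. Hence $\beta^r(2r-1)!!\le B^{2r}$ for all $r$, which is impossible. ∎

For the rate, we need to know how many Gaussian moments a bounded variable can imitate. The test polynomial below comes from the classical extremal description of the largest zero of an orthogonal polynomial.

**Lemma 7.** *For $R\ge1$ there is an integer $D\le R^2/2+4R+7$ such that every random variable $U$ with $|U|\le R$ satisfies*
$$\max_{1\le r\le D}|\mathbb E\tilde H_r(U)|\ge C^{-D},$$
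*where $C$ is an absolute constant.*

*Proof.* Let $m=\lceil(R+2)^2/4\rceil$ and $\ell=\lceil R\rceil$. Define
$$g=\sum_{r=m}^{m+\ell}\tilde H_r,\qquad F(z)=(z-R)g(z)^2 .$$
The degree $D=2(m+\ell)+1$ of $F$ obeys the stated bound. Since $z\tilde H_r=\sqrt{r+1}\,\tilde H_{r+1}+\sqrt r\,\tilde H_{r-1}$,
$$\mathbb EF(\xi)=2\sum_{r=m}^{m+\ell-1}\sqrt{r+1}-R(\ell+1)\ge\ell(R+2)-R(\ell+1)\ge1 .$$
On the other hand, $\mathbb EF(U)\le0$.

Expand $F$ in the basis $\tilde H_r$. The constant coefficient is $\mathbb EF(\xi)$, so the Cauchy–Schwarz inequality gives
$$1\le\|F(\xi)\|_2\sqrt D\max_{1\le r\le D}|\mathbb E\tilde H_r(U)|.$$
By Lemma 2(a), $\|F(\xi)\|_2\le\|\xi-R\|_4\|g(\xi)\|_8^2\le(R+2)7^{m+\ell}(\ell+1)\le C^D$. ∎

**Lemma 8.** *Let $\alpha=1/\nu$, $R\ge1$ and $K=2^j-1$. If $\rho(K)\ge B^2/R^2$, then for every $\varepsilon>0$,*
$$\sigma_j^2\ge C_\varepsilon^{-1}R^{-(1+\varepsilon)R^2}N(K).$$

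*Proof.* Here $Q_j=\sum_{t\le K}\alpha(t)=N(K)$. Fix a unit vector $a$. For some sensor $i$, with $X_t=a'x_i(t)$,
$$\tau=Q_j^{-1}\sum_{t\le K}\alpha(t)X_t^2\in[B^2/R^2,\,B^2].$$
Let $U$ equal $X_t/\sqrt\tau$ with probability $\alpha(t)/Q_j$, so that $|U|\le R$. Put
$$\mu_r=\tau^{r/2}\mathbb E\tilde H_r(U)=\frac1{Q_j\sqrt{r!}}\sum_{t\le K}\alpha(t)H_r(X_t;\tau).$$
Then $\mu_0=1$ and $\mu_2=0$, and (1) gives $|\mu_r|\le C^r$.

Set $\eta=p_{i,j}(a)/\sqrt{Q_j}$. Use (13) with $l=j$ and with the $c$ that attains $p_{i,j}(a)$:
$$|\sqrt{r+1}\,\mu_{r+1}+(\tau-\beta)\sqrt r\,\mu_{r-1}|\le C^{r+1}\eta/b_r\qquad(r\ge0).$$
The case $r=1$ gives $|\tau-\beta|\le C\eta$. Hence $|\mu_r|\le C^r\eta/b_r$ for all $r\ge1$.

By Lemma 7, some $r\in[1,D]$ has $|\mu_r|\ge(B/R)^rC^{-D}$. Therefore $\eta\ge b_D(CR)^{-D}$, and
$$\ln(1/\eta^2)\le2D\big(\ln R+\ln C+\ln\ln(D+3)\big)\le(1+\varepsilon)R^2\ln R+C_\varepsilon .$$
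Since $a$ was arbitrary, the claim follows. ∎

We can now state the main result.

**Theorem 1.** *Consider model (3) under Assumption 1, and run Algorithm 1.*

*(1) If $\sum_t\alpha(t)^2\nu(t)<\infty$ and (6) holds, then every $\hat\theta_i(k)$ converges to $\theta$ in mean square and almost surely.*

*(2) Let $\alpha=1/\nu$ and $\varepsilon>0$. If $k\ge4$, $R\ge1$ and*
$$\rho(s)\ge B^2/R^2\qquad\text{for all integers }s\in[k/8,k],\tag{14}$$
*then every sensor satisfies*
$$\mathbb E\|\hat\theta_i(k)-\theta\|^2\le C_\varepsilon\,\frac{R^{(1+\varepsilon)R^2}}{N(k)}.\tag{15}$$
*In particular, if $\liminf\lambda(k)/k>0$, the mean-square error is $O(1/N(k))$ and the estimates converge almost surely.*

*Proof.* Part (1) follows from Lemmas 4 and 6.

For part (2), choose $j$ with $k\in[2^{j+1},2^{j+2})$. Then $K=2^j-1$ lies in $[k/8,k]$, so $N(K)\ge N(k)/8$. Lemmas 4 and 8 give (15).

Suppose now that $\liminf\lambda(k)/k>0$. Since $1/\nu$ is nonincreasing and $N(k)\to\infty$, summation by parts gives $\liminf\rho(k)>0$. So (14) holds with a fixed $R$ for all large $k$. Moreover, $N(2^j-1)\ge j\ln2$, and hence $\sum_j\mathbb E(Y_j/\sigma_j^2)^2<\infty$. This implies almost sure convergence. ∎

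**Remark 2.** Take $v_i=0$, white output noises and $\nu\equiv1$, and let $\alpha$ be any stepsize admitted by Yan and Ishii. For deterministic regressors, Proposition 1 shows that their assumptions imply those of part (1). Under the same assumptions, the tuning $\alpha\equiv1$ in part (2) gives the rate $O(1/k)$.

### 4.5 Sharpness of the conditions and the rate

In the following lower bounds, an estimator may be any function of the measurements of all sensors up to time $k$.

**Theorem 2.** *Fix $B>0$, a profile $\nu$ and a nondecreasing sequence $\lambda_*\ge0$. Call deterministic regressors admissible if they are bounded by $B$ and $\lambda(k)\ge\lambda_*(k)$ for all large $k$. Consider the condition*
$$\sum_{k\ge1}\frac{\lambda_*(k)^2}{k^2\nu(k)}=\infty .\tag{16}$$

*(1) If (16) holds, there are weights $\alpha$, depending only on $\lambda_*$ and $\nu$, for which Algorithm 1 converges in mean square and almost surely whenever Assumption 1 holds and the regressors are admissible.*

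*(2) If (16) fails, there is a noise law satisfying Assumption 1.4 with the following property. For any two distinct parameter values, no estimator converges in probability to the true one under both values for all admissible regressors, even if it knows the noise law. For $\nu\equiv1$, this noise is white with identity covariance.*

*Proof.* Part (2) is proved in Appendix A. For part (1), put
$$r(k)=\frac{\lambda_*(k)}{k\sqrt{\nu(k)}},\qquad \psi(k)=\frac{r(k)}{1+\sum_{s\le k}r(s)^2},\qquad \alpha(t)=\sum_{k\ge t}\frac{\psi(k)}{k\sqrt{\nu(k)}} .$$
By (16) and the Abel–Dini theorem, $\sum\psi(k)^2<\infty$ and $\sum\psi(k)r(k)=\infty$. The weights $\alpha$ are finite, positive and nonincreasing. Monotonicity of $\nu$ and the dual Hardy inequality give
$$\sum_t\alpha(t)^2\nu(t)\le\sum_t\Big(\sum_{k\ge t}\frac{\psi(k)}k\Big)^2\le4\sum_k\psi(k)^2<\infty .$$
For a unit vector $a$, exchanging the order of summation gives
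$$\sum_t\alpha(t)a'P(t)a\ge\sum_k\frac{\psi(k)\lambda(k)}{k\sqrt{\nu(k)}}=\infty .$$
Theorem 1(1) now applies. ∎

The next theorem, proved in Appendix B, shows that the rapid growth in $R$ in (15) is unavoidable.

**Theorem 3.** *Fix $n,d,B$ and $\varepsilon\in(0,1)$. There are $R_0$ and $c>0$ such that, whenever $R\ge R_0$ and $N(k)\ge R^5$, every estimator $\hat\theta(k)$ satisfies*
$$\sup\mathbb E\|\hat\theta(k)-\theta\|^2\ge c\min\Big\{1,\frac{R^{(1-\varepsilon)R^2}}{N(k)}\Big\}.$$
*The supremum is over $\|\theta\|\le1$, deterministic regressors bounded by $B$ that satisfy (14), and noises satisfying Assumption 1.4 with $S=1$.*

**Remark 3.** Both lower bounds concern the worst noise with profile $\nu$. For unbounded $\nu$, our constructions are nonstationary, and a particular long-memory process may be easier to handle. Theorem 3 also lets the regressors depend on the horizon $k$, whereas Theorem 2 concerns fixed infinite sequences.

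## 5 Examples

### 5.1 Bias of the DREM estimator

Let $n=d=1$ and $x(k)\equiv1$. Let $v$ and $w$ be independent white Gaussian noises with variances $9$ and $1$. With its normalization constant equal to one, the estimator of Yan and Ishii is
$$\hat\theta(k+1)=\hat\theta(k)+\frac{\alpha(k)\phi(k)}{1+\phi(k)^2}\big(y(k)-\phi(k)\hat\theta(k)\big).$$
Its mean satisfies $\mathbb E\hat\theta(k+1)=\mathbb E\hat\theta(k)+\alpha(k)(c_1\theta-c_2\mathbb E\hat\theta(k))$, where
$$|c_1|=\Big|\mathbb E\frac{\phi}{1+\phi^2}\Big|\le\frac12,\qquad c_2=1-\mathbb E\frac1{1+\phi^2}\ge1-\frac{\pi}{\sqrt{18\pi}}>0.58 .$$
Since $\sum\alpha(k)=\infty$, the mean tends to $c_1\theta/c_2$. This differs from $\theta$ whenever $\theta\ne0$, although the true regressor is PE. On the same data, Algorithm 1 with $\alpha\equiv1$ has mean-square error $O(1/k)$.

### 5.2 Rank-one sensors with fading excitation

Let $n=d\ge2$ and $\nu\equiv1$. Let $x_i(k)$ be $\pm k^{-1/4}$ times the $i$-th coordinate vector, with arbitrary signs. Every determinant in (7) is zero, and $\lambda(k)\sim2\sqrt k$.

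The weights $\alpha(k)=1/(\sqrt k\ln(k+2))$ are square summable and satisfy (6). Hence, under Assumption 1, all sensors converge. In contrast, Theorem 2 shows that the bound $\lambda(k)\ge\sqrt k/\ln k$ for large $k$ does not guarantee consistency for any estimator.

### 5.3 Time-varying noise covariance

The constancy of $\Sigma_i$ cannot simply be dropped. The following construction is in the spirit of Skorokhod embedding. Let $n=d=1$, $\theta\in\{0,1\}$ and $u=\operatorname{col}(1,\theta)$. For a standard Brownian motion $\mathcal W$, let $\tau$ be the smaller of $1/4$ and its exit time from $[-1,1]$.

Independently at each time, draw $x=\mathcal W_\tau$ and use the noise covariance $I-\tau uu'$, which lies between $I/2$ and $I$. By the strong Markov property, $\operatorname{col}(\phi,y)$ has the law of $u\mathcal W_{1/4}$ plus an independent $\mathcal N(0,I-uu'/4)$ vector. This law is $\mathcal N(0,I)$ for both values of $\theta$.

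Almost surely, $\lambda(k)/k\to\mathbb E\tau>0$. Thus no estimator is consistent for all bounded regressors with positive average excitation and all such covariance sequences.

## 6 Conclusion

For bounded deterministic regressors, distributed estimation remains possible when outputs and regressors carry correlated Gaussian noises with unknown constant covariance and a known memory profile. A combine-then-adapt estimator with $d$-dimensional messages attains the exact excitation threshold (16) on unbalanced, uniformly jointly strongly connected digraphs. With a second choice of weights, it attains the minimax rate. Regressors generated by feedback from the noises are not covered by this analysis.

## Appendix A. Proof of Theorem 2(2)

Both appendices use the same partition of time. For $j\ge0$, let $\ell_j$ be the largest power of two not exceeding $\nu(2^j)$. Split $[2^j,2^{j+1})$ into $2^j/\ell_j$ *blocks* of length $\ell_j$. On these blocks, $\ell_j\le\nu(t)<4\ell_j$.

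Let the noise be constant on each block and independent across blocks and sensors, with covariance at most $I$. The Cauchy–Schwarz inequality gives (4) with $S=1$. If the regressors are also constant on blocks, each sensor effectively makes one observation per block.

In this appendix the noise covariance is $I$. Put $\tau_j=2^{-j}\lambda_*(2^{j+d+1})$. The terms of (16) with $2^{j+d+1}\le k<2^{j+d+2}$ sum to at least $c_d2^j\tau_j^2/\ell_j$, where $c_d>0$ depends only on $d$. Since (16) fails,
$$\sum_j\frac{2^j}{\ell_j}\tau_j^2<\infty .\tag{17}$$
In particular, $\tau_j\to0$.

On each block in $[2^j,2^{j+1})$, let $x_i(t)$ be $\pm\min\{\sqrt{\tau_j},B\}$ times the coordinate vector of index $1+(j\bmod d)$. Take a large $k\in[2^p,2^{p+1})$. Each coordinate has been used for some $j\in[p-d,p-1]$, so $\lambda(k)\ge\lambda_*(2^{p+1})\ge\lambda_*(k)$. Thus every choice of signs is admissible.

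Draw the signs independently and uniformly, and let $\mathbb P_\theta$ be the law of the block observations. One observation has law $\frac12\mathcal N(u,I)+\frac12\mathcal N(-u,I)$, with $\|u\|^2\le(1+\|\theta\|^2)\tau_j$. Its density relative to $\mathcal N(0,I)$ is
$$g(z)=e^{-\|u\|^2/2}\cosh(u'z)>0 .$$
Under $\mathcal N(0,I)$ we have $\mathbb Eg^2=\cosh\|u\|^2$. Hölder's inequality then gives $\mathbb E\sqrt g\ge(\cosh\|u\|^2)^{-1/2}$. By (17), the product of these affinities over all blocks and sensors is positive.

Kakutani's theorem (1948) states that products of pairwise equivalent laws are equivalent when the product of their affinities is positive. Hence all the laws $\mathbb P_\theta$ are equivalent to the pure noise law, and so to each other.

An estimator that is consistent for every choice of signs converges to $\theta$ in $\mathbb P_\theta$-probability, by bounded convergence. Equivalent laws have the same limits in probability. So this cannot hold for two distinct values of $\theta$. ∎

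## Appendix B. Proof of Theorem 3

We use Le Cam's two-point method with moment matching. For related constructions with Gaussian mixtures, see Wu and Yang (2020) and Kotekal (2024). Throughout, $R$ is large and $N=N(k)$.

*Regressors.* Put
$$\tau=(1+\varepsilon/2)B^2/R^2,\qquad m=\lfloor(B^2/\tau-d+1)/4\rfloor .$$
Let $U$ follow the $m$-point Gauss–Hermite quadrature law. Then $\mathbb E\tilde H_r(U)=0$ for $1\le r<2m$, and $|U|\le2\sqrt m$. For $r\ge2m$, (1) gives
$$|\mathbb E\tilde H_r(U)|\le\big((1+\sqrt2)\sqrt r\big)^r/\sqrt{r!}\le4^r .\tag{18}$$

Independently for each block and sensor, let $x=\sqrt\tau\operatorname{col}(U,s_2,\dots,s_d)$, where the $s_l$ are independent uniform signs. Then $\|x\|\le B$ and $\mathbb Exx'=\tau I$.

The sum of $1/\nu(t)$ over a block lies in $(1/4,1]$, so at most $5N$ blocks meet $[1,k]$. At the ends of blocks,
$$M(s)=\sum_{t\le s}\frac{P(t)-n\tau I}{\nu(t)}$$
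is a martingale whose increments have second moment at most $nB^4$. Inside a block, $M(s)$ is a convex combination of the two endpoint values. Kolmogorov's inequality gives
$$\mathbb P\Big(\max_{s\le k}\|M(s)\|>\frac{\varepsilon B^2nN}{16R^2}\Big)\le\frac{1280R^4}{\varepsilon^2nN}\le\frac18 .$$
Since $N(s)\ge N/8$ for $s\ge k/8$, condition (14) holds with probability at least $7/8$.

*Hypotheses.* Let $0<\Delta\le1$. Take $\theta_0=0$ and $\theta_1=\operatorname{col}(\Delta,0,\dots,0)$, and put $u_0=\operatorname{col}(1,0)$ and $u_1=\operatorname{col}(1,\Delta)$.

Under hypothesis $p\in\{0,1\}$, the first entry of $v$ and the noise $w$ have joint covariance $I_2-\tau u_pu_p'$. The other entries of $v$ are independent standard normal variables. Let $z=\operatorname{col}(z_1,z_2)$ consist of the first entry of $\phi$ and the output $y$. The remaining entries of $\phi$ are independent of $z$ and have the same law under both hypotheses.

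The density of $z$ relative to $\mathcal N(0,I_2)$ is
$$g_p(z)=\sum_{r\ge0}\frac{\tau^{r/2}\,\mathbb E\tilde H_r(U)}{\sqrt{r!}}\,H_r(u_p'z;\|u_p\|^2).$$
Indeed, the series converges in $L^4(\mathcal N(0,I_2))$ by (18) and Lemma 2(a). The resulting measure and the law of $z$ have the same moment generating function, namely
$$\omega\mapsto e^{\|\omega\|^2/2}\,\mathbb E\exp\big(\sqrt\tau\,Uu_p'\omega-\tau(u_p'\omega)^2/2\big).$$

*Distance between the hypotheses.* All norms below are taken under $\mathcal N(0,I_2)$. The inner product of $H_r(u'z;\|u\|^2)$ and $H_r(\tilde u'z;\|\tilde u\|^2)$ is $r!(u'\tilde u)^r$. So the $r$-th term of $g_1-g_0$ has squared $L^2$ norm
$$\tau^r(\mathbb E\tilde H_r(U))^2\big((1+\Delta^2)^r-1\big)\le\Delta^2(32\tau)^r,$$
and it vanishes for $r<2m$. When $96\tau\le1/4$, Lemma 2(a) gives
$$\|g_1-g_0\|_4\le\Delta\sum_{r\ge2m}(96\tau)^{r/2}\le2\Delta(96\tau)^m .$$

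Under hypothesis $0$, $z_1$ is a mixture of the laws $\mathcal N(\sqrt\tau U,1-\tau)$, and $z_2$ is an independent standard normal variable. Jensen's inequality gives $g_0(z)\ge e^{-\tau(z_1^2+1)}$, so $\|1/g_0\|_2\le2$. The $\chi^2$ divergence for one observation is therefore at most
$$\|g_1-g_0\|_4^2\,\|1/g_0\|_2\le8\Delta^2(96\tau)^{2m}\le8\Delta^2R^{-(1-\varepsilon)R^2}.$$
The last step uses $2m\ln(1/(96\tau))=(1+o(1))R^2\ln R/(1+\varepsilon/2)$.

*Risk bound.* Choose $\Delta^2=\min\{1,R^{(1-\varepsilon)R^2}/(320nN)\}$. There are at most $5nN$ independent observations, so the total Kullback–Leibler divergence is at most $1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$.

Hence the probabilities of $\|\hat\theta(k)-\theta_p\|\ge\Delta/2$ under the two hypotheses sum to at least $3/4$. After intersecting these events with (14), the sum is at least $1/2$. Some hypothesis and some fixed regressor sequence satisfying (14) therefore give mean-square error at least $\Delta^2/16$. ∎
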